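# Distributed Online Aggregative Optimization with Travel Costs: A Competitive Ratio Polylogarithmic in the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online aggregative optimization for agents that pay for the distance they travel. Each of $N$ agents has a scalar decision, a private convex cost and a private interval constraint, and the team pays a convex cost on a $d$-dimensional linear aggregate. Costs and constraints may change arbitrarily at every step. We give a deterministic distributed algorithm that satisfies all local constraints and whose total cost is within a factor $O(d^{7/2}\log^6(2NGT))$ of the best trajectory in hindsight. Here $T$ is the horizon and $G$ is a Lipschitz constant of the aggregate cost. General convex function chasing gives a factor of order $N$. We also show that a factor $\Omega(\sqrt N)$ is unavoidable if the aggregation weights vary freely, if planar robots face rotating half-plane constraints, or if local costs depend jointly on the local decision and the aggregate.

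## I. Introduction

In aggregative optimization, the agents of a network interact only through a low-dimensional summary of their decisions, such as the barycenter of a robot team. The framework is due to Li, Xie and Hong [1], and an online version appeared in [2]. Carnevale, Camisa and Notarstefano [3] let costs, feasible sets and aggregation rules vary with time. For smooth, strongly convex problems they bound the dynamic regret in terms of the variations of the problem.

Dynamic regret compares the team with the instantaneous minimizers and charges nothing for motion. A robot that pays for motion must also decide whether a minimizer is worth following. The natural benchmark is then the best trajectory in hindsight, with travel included. We ask whether a team can stay close to this benchmark as it grows, and which kinds of time variation it can afford.

Without the aggregative structure, this is convex function chasing [4]. In dimension $N$ a competitive ratio $O(N)$ is achievable in every norm [5], and this order is optimal in every norm [6]. In Euclidean space one can also obtain $O(\sqrt{N\log T})$ [5], [7]. For the $\ell_1$ norm, which measures total travel, the ratio is $\Omega(\sqrt N)$ already over $N$ steps [8].

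Better ratios require structure. The closest result is by Bansal and Coester [9], who obtain $O(\log N)$ for allocating a fixed amount of one resource under separable monotone convex costs. Packing and covering constraints can be chased with ratio $O(\epsilon^{-1}\log(N/\epsilon))$ if packing constraints may be violated by a factor $1+\epsilon$ [10]. Dimension-free Euclidean bounds hold for well-conditioned costs and for requests supported on low-dimensional affine subspaces [11]. To our knowledge, every earlier bound that covers the whole class considered here is polynomial in $N$, even for $d=2$.

Our main result is a ratio polynomial in the dimension of the aggregate and polylogarithmic in the number of agents. It needs no smoothness, strong convexity, monotonicity or bound on time variations. For time-varying aggregation weights, the rank of their history replaces $d$. We complement the result with lower bounds for three natural enlargements of the model.

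In the algorithm, each agent forecasts its own optimal position, and a common forecaster predicts a few partial aggregates. Whenever the forecasts disagree, the disagreement is used to raise a lower bound on the optimal cost, and this increase pays for travel. Several ingredients have earlier sources. The forecasters are variants of Sellke's functional Steiner point [5], with noise as in perturbed-leader methods [12]. The agents are grouped by outlier removal in the style of Dunagan and Vempala [13], with rebuilding in the style of [14]. Reconciling separate forecasts resembles arbitrage removal in prediction markets [15].

Section II states the problem and the algorithm. Section III gives the upper bound, and Section IV treats the robotic application and the lower bounds. Proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_1$ is the $\ell_1$ norm, and $\|\ell\|_\infty$ is the supremum of $|\ell|$ on its domain. We write $[v]^+=\max\{v,0\}$ and $\Lambda=\ln(2NGT)$.

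## II. Problem Formulation and Algorithm Description

Agent $i\in\{1,\dots,N\}$ controls $x_i\in\mathbb R$ and has a weight vector $a_i\in\mathbb R^d$. The aggregate is $\sigma(x)=Ax=\sum_i a_ix_i$, with $A\ne0$. At time $t=1,\dots,T$ the agents observe intervals $X_{i,t}$ and the cost

$$F_t(x)=\sum_{i=1}^N f_{i,t}(x_i)+g_t(Ax),\tag{1}$$

and then move to a point $x_t\in\prod_iX_{i,t}$. A factor $1/N$ and time-varying offsets in the aggregate can be absorbed into $g_t$. Starting from $x_0=0$, the team pays

$$J(x)=\sum_{t=1}^T\big(F_t(x_t)+\|x_t-x_{t-1}\|_1\big).\tag{2}$$

Let $J^\star$ be the minimum of $J$ over feasible trajectories. An online algorithm has *competitive ratio* $c$ if $J(x)\le cJ^\star$ on every instance.

We now describe the algorithm, which we call Layered Aggregative Chasing. Its parameters are fixed in (7).

**Forecasters.** A forecaster of type $(n,r,\gamma)$ stores a function $w$ on the ball $\{y\in\mathbb R^n:\|y\|\le r\}$, initially $w(y)=\gamma\|y\|$. *Feeding* it a continuous loss $\ell$, which may be negative or nonconvex, replaces $w$ by

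$$w^+(y)=\min_z\{w(z)+\ell(z)+\gamma\|y-z\|\}.$$

Let $\kappa=2(n+\ln(1/\delta))/\gamma$, and let $\theta$ have density $p(\theta)\propto e^{-\kappa\|\theta\|}$ on $\{\|\theta\|<\gamma\}$. Define

$$h(\theta)=\min_y\{w(y)-\theta^\top y\}.$$

The function $h$ is concave and $r$-Lipschitz. The minimizer is therefore almost surely unique and equal to $Y=-\nabla h(\theta)$. We call $Y$ the *forecast*. The algorithm uses only expectations over $\theta$, so it is deterministic.

Agent $i$ runs a forecaster of type $(1,1,1)$ with forecast $Y_i$. Let $\Pi$ be the distribution function of its $\theta$, and let $\psi=2\Pi(\theta)-1$. The agent's mean, spread and width are

$$\mu_i=\mathbb EY_i,\qquad s_i=\mathbb E[\psi Y_i],\qquad \rho_i=s_i+\varepsilon.$$

The team shares one forecaster of type $(dL,2N,\gamma_0)$. Its stored function is $w_0$, its forecast is $U=(U_1,\dots,U_L)$ with $U_k\in\mathbb R^d$, and $\bar u=\mathbb EU$.

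**Layers.** The agents are partitioned into layers $C_1,C_2,\dots$. Let $P_k$ be the set of agents outside $C_1,\dots,C_{k-1}$. The procedure $\mathrm{Build}(k)$ discards all layers of index at least $k$ and stops if $P_k$ is empty. Otherwise it does the following.

1. Store $\rho_i^k=\rho_i$ for $i\in P_k$, store the *mass* $m_k=\sum_{i\in P_k}\rho_i$, and set $C_k=P_k$.
2. Let $M_k=\varepsilon^2I+m_k^{-1}\sum_{i\in C_k}\rho_i^ka_ia_i^\top$. While some $i\in C_k$ has $a_i^\top M_k^{-1}a_i>K$, remove it from $C_k$ and recompute $M_k$.
3. Store $B_k=(KM_k)^{1/2}$ and $b_i=B_k^{-1}a_i$ for $i\in C_k$. Call $\mathrm{Build}(k+1)$.

By construction $\|b_i\|\le1$. Define

$$S_k(y)=\sum_{i\in C_k}b_i(y_i-\mu_i),\qquad D(u)=A\mu+\sum_kB_ku_k,\tag{3}$$

with $S_k=0$ and $B_k=0$ for unused indices. Then $S=(S_1,\dots,S_L)$ satisfies $D(S(y))=Ay$.

Layer $k$ is *fresh* if

$$\sum_{i\in P_k}|\rho_i-\rho_i^k|\le \frac{m_k}{2K},\tag{4}$$

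and *stale* otherwise. The state is *balanced* if every layer is fresh and satisfies $\|\bar u_k\|\le m_k/(2K)$. In a balanced state, the *candidate* $\hat x$ is given by

$$Q_k=I+\frac K{m_k}\sum_{i\in C_k}(\rho_i-\rho_i^k)b_ib_i^\top,\qquad z_k=Q_k^{-1}\bar u_k,\tag{5}$$

$$\hat x_i=\mu_i+\frac{K\rho_i}{m_k}\,b_i^\top z_k\qquad(i\in C_k).\tag{6}$$

Finally, let $\chi(v)=v+\xi|v|$. This function is subadditive.

> **Algorithm 1: Layered Aggregative Chasing**
>
> Initialize the forecasters and run $\mathrm{Build}(1)$. At each time $t$, perform steps 1–3 exactly $1/\beta$ times, and let $x_t$ be the average of the recorded candidates.
>
> 1. While the state is not balanced, perform one of two operations.
>    - **Rebuild**, if some layer is stale. Take the smallest stale index $k$ and run $\mathrm{Build}(k)$. Feed $y\mapsto-2\gamma_0|y-\mu_i|$ to each $i\in P_k$.
>    - **Reconcile**, otherwise. Take a layer $k$ with $\|\bar u_k\|>m_k/(2K)$, and set $q=\bar u_k/\|\bar u_k\|$. Feed $u\mapsto\beta\chi(q^\top u_k)$ to the team forecaster and $y\mapsto-\beta\chi(q^\top b_i(y-\mu_i))$ to each $i\in C_k$.
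> 2. Record the candidate $\hat x$.
> 3. **Serve.** Feed $\beta f_{i,t}$ to each agent $i$ and $u\mapsto\beta g_t(D(u))$ to the team forecaster.

Within an operation, all losses are formed before any is fed. No forecaster is reset by a rebuild.

## III. Competitive Analysis

### A. Reformulation and Assumptions

**Assumption 1 (Communication).** The agents communicate over a connected undirected graph and may exchange any finite number of messages between moves. Agent $i$ knows $a_i$ and observes $f_{i,t}$ and $X_{i,t}$. All agents know $N,d,G,T$ and observe $g_t$.

**Assumption 2 (Convexity).** Each $X_{i,t}$ is a nonempty closed interval, possibly unbounded. The functions $f_{i,t}:X_{i,t}\to[0,\infty)$ and $g_t:\mathbb R^d\to[0,\infty)$ are convex and continuous.

**Assumption 3 (Regularity).** Each map $x\mapsto g_t(Ax)$ is $G$-Lipschitz for $\|\cdot\|_1$, with $G\ge1$.

Every agent keeps a copy of the team forecaster. The remaining global quantities are network sums of scalars, $d$-vectors and $d\times d$ matrices. These sums, and the choice of an agent to remove in $\mathrm{Build}$, can be computed along a spanning tree. Local costs and constraints are never transmitted.

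Call an instance *normalized* if $AA^\top=I$, all $X_{i,t}=\mathbb R$, all $f_{i,t}$ are $3G$-Lipschitz, and $J^\star\le1$. In that case $d\le N$ and $\|a_i\|\le1$. Also, $g_t$ is $G\sqrt N$-Lipschitz, because $g_t(v)=g_t(AA^\top v)$. Algorithm 1 is designed for normalized instances, and Appendix E reduces the general case to them.

The parameters are

$$\begin{gathered}
\varepsilon=\frac1{8N^2GT},\quad K=4d\ln\frac2{\varepsilon^2},\quad L=\Big\lceil\log_2\frac{4N}\varepsilon\Big\rceil,\quad \xi=\frac1{24\sqrt K},\\
H=10N^2GKL,\quad \nu=\frac{\varepsilon}{100NK},\quad \delta=\frac\nu H,\quad \lambda=2\Big(1+\ln\frac1\delta\Big),\\
\gamma_0=\frac{\xi}{1000KL\lambda},\quad \lambda_0=\frac{2(dL+\ln(1/\delta))}{\gamma_0},\quad \frac1\beta=\Big\lceil\frac{16dLN\lambda_0H^3}{\nu^2}\Big\rceil.
\end{gathered}\tag{7}$$

Thus $\kappa=\lambda$ for a local forecaster and $\kappa=\lambda_0$ for the team forecaster.

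A superscript $+$ marks a quantity after a loss $\ell$ is fed. The *gain* of the feeding is $\mathbb E(h^+-h)$, and its *activity* is

$$\alpha=\mathbb E|h^+-h|+\delta\|\ell\|_\infty.$$

The gain and activity of an operation are the sums over the forecasters it feeds.

### B. Preparatory Lemmas

The first lemma bounds the motion of a forecast by its activity.

**Lemma 1.** Each forecaster has the following properties.

1. The function $w^+$ is $\gamma$-Lipschitz, $w^+\le w+\ell$, and $\mathbb Eh\le\min w$.
2. Almost surely, $\ell(Y^+)\le h^+-h\le\ell(Y)$.
3. $\|\mathbb EY^+-\mathbb EY\|\le\kappa\alpha$.
4. For a local forecaster, $0\le s\le1$, $\mathbb E|Y-\mu|\le2s$ and $|s^+-s|\le3\lambda\alpha$. Moreover, $f(v)\le2\,\mathbb Ef(Y)$ whenever $f\ge0$ is convex and $|v-\mu|\le s$.
5. Suppose $\ell$ is $H$-Lipschitz and $\|\ell\|_\infty\le H$. Then feeding $\beta\ell$ has gain at least $\beta(\mathbb E\ell(Y)-\nu)$ and activity at most $\beta(\mathbb E|\ell(Y)|+2\nu)$.

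The second shows that the candidate agrees with both the local forecasts and the team forecast.

**Lemma 2.** On a normalized instance there are at most $L$ layers, and $\sum_km_k\le4N$. A fresh layer satisfies $\|Q_k-I\|\le1/2$ and

$$\sum_{i\in C_k}\rho_i|b_i^\top z|\le\frac{3m_k}{2\sqrt K}\|z\|\qquad\text{for all }z\in\mathbb R^d.\tag{8}$$

In a balanced state,

$$\|z_k\|\le m_k/K,\qquad|\hat x_i-\mu_i|\le\rho_i,\qquad\|A\hat x-D(\bar u)\|\le4N\varepsilon.\tag{9}$$

The third lemma is the central estimate. Let $\mathcal A$ be the total activity. For each Rebuild operation, take the new mass $m_k$ at the index $k$ where it starts, and let $\mathcal M$ be the sum of these masses.

**Lemma 3.** On a normalized instance, $\mathcal A\le9/\xi$ and $\mathcal M\le9KL\lambda\mathcal A$. The number of operations is at most a fixed polynomial in $NGT$.

**Lemma 4.** On a normalized instance, Algorithm 1 satisfies $J(x)\le C$, where $C=O(d^{7/2}\Lambda^6)$ depends only on $N,d,G,T$.

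### C. Competitive Ratio with Fixed and Time-Varying Weights

**Theorem 1.** Under Assumptions 1–3 there is a deterministic distributed online algorithm such that $x_{i,t}\in X_{i,t}$ for all $i,t$ and

$$J(x)\le c\,d^{7/2}\ln^6(2NGT)\;J^\star,$$

where $c$ is an absolute constant.

The proof is in Appendix E. The bound has no additive term. It does not depend on the conditioning of $A$, the size of the workspace or the slopes of the local costs.

**Remark 1 (Coupling constraints).** Suppose the aggregate should lie in a moving closed convex set $\Sigma_t$. Add to $g_t$ the penalty $G\cdot\mathrm{dist}_{\ell_1}(x,\{x':Ax'\in\Sigma_t\})$, which is a convex function of $Ax$. Theorem 1 then holds against the best trajectory that satisfies these constraints exactly. The cumulative violation is at most $1/G$ times the resulting cost bound, and increasing $G$ affects the ratio only through its logarithm.

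**Remark 2 (Information pattern).** As is standard in chasing, the agents see the data of time $t$ before moving. They also communicate many times per move. The method of [3] acts before seeing the current cost and uses one exchange per step, so its guarantee is not implied by Theorem 1.

**Corollary 1 (Time-varying weights).** Replace $A$ in (1) and in the assumptions by a matrix $A_t$ revealed at time $t$. Let $r\ge1$ be the dimension of the span of all rows of $A_1,\dots,A_T$. Then the ratio $O(r^{9/2}\Lambda^6)$ is achievable without prior knowledge of this span or of $r$.

The proof is in Appendix F.

## IV. Multi-Robot Surveillance and Lower Bounds

The surveillance scenario of [3] has planar robots, moving boxes, coordinatewise quadratic local costs, and a quadratic cost on a weighted barycenter with a moving offset. Counting each robot as two scalar agents gives (1) with $d=2$. On a bounded workspace the aggregate cost agrees with a convex Lipschitz function, and Euclidean travel is within a factor $\sqrt2$ of $\ell_1$ travel.

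Theorem 1 thus gives the ratio $O(\Lambda^6)$ for arbitrary motions of intruders and target. The same bound holds for nonsmooth coordinatewise costs and for any nonnegative convex Lipschitz penalty on the barycenter, such as its distance from a moving convex region.

The next theorem shows the limits of the model.

**Theorem 2.** Let $n$ be a power of two. Every online algorithm, even a centralized randomized one, has competitive ratio at least:

- **(a)** $\frac12\log_2n$ for problem (1) with $N=n$, $d=G=1$ and $T=1+\log_2n$.
- **(b)** $\sqrt n$ for $N=T=n$ and $G=1$, either with $A=I_n$, or with a scalar aggregate whose weights $\pm1$ vary with time.
- **(c)** $\sqrt n/3$ for $n$ planar robots with time-varying half-plane constraints, no local costs and a fixed convex cost on their barycenter, with $G=T=n$.
- **(d)** $\sqrt n/14$ for $2n+2$ scalar agents with a fixed linear aggregate in $\mathbb R^2$ and nonnegative jointly convex costs $f_{i,t}(x_i,\sigma)$, with horizon and Lipschitz constants $O(n^4)$.

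The proof is in Appendix G. Parts (a) and (b) adapt known constructions for task systems [16] and convex body chasing [8]. They show that logarithmic growth in $N$ and polynomial growth in $d$ are necessary. Parts (c) and (d) show that a fixed low-dimensional aggregate is not enough by itself. In all four parts $\Lambda=O(\log N)$, so the $\sqrt N$ bounds apply in the regime where Theorem 1 is polylogarithmic for fixed $d$.

## V. Conclusions

With separable local costs and constraints and a fixed linear aggregate, the size of the team affects the competitive ratio only polylogarithmically. Freely varying weights, rotating constraints and joint local costs each restore polynomial growth. The exponents and constants in Theorem 1 are not optimized, and we make no claim of practical running time. The optimal power of $d$ and the need for a dependence on $GT$ remain open.

## Appendix

### A. Proof of Lemma 1

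The first two claims of item 1 follow from the definition of $w^+$. The third follows from $h(\theta)\le w(y)-\theta^\top y$ and $\mathbb E\theta=0$.

For $\|\theta\|<\gamma$, the expression $\gamma\|y-z\|-\theta^\top y$ is minimized over $y$ only at $y=z$. Hence $h^+(\theta)=\min_z\{w(z)+\ell(z)-\theta^\top z\}$, and $Y^+$ attains this minimum. Comparing $Y$ and $Y^+$ in the two minimizations gives item 2. In particular, $\Delta=h^+-h$ satisfies $|\Delta|\le\|\ell\|_\infty$.

The integral of $p$ over the boundary sphere is

$$\frac{\gamma^{n-1}e^{-\kappa\gamma}}{\int_0^\gamma v^{n-1}e^{-\kappa v}dv}\le\frac{n2^ne^{-\kappa\gamma/2}}\gamma\le\kappa\delta,\tag{10}$$

where we restricted the lower integral to $[0,\gamma/2]$. Inside the ball, $\|\nabla p\|=\kappa p$ almost everywhere. Integrating $\mathbb EY^+-\mathbb EY=-\int p\nabla\Delta$ by parts proves item 3.

Consider the chords of the ball parallel to the $j$-th axis. On each chord, $2\max p$ equals $\int|\partial_jp|$ plus the two endpoint values of $p$. Integrating over the other coordinates and using (10),

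$$\int\max_{\text{chord}}p\;\le\;\tfrac12(\kappa+\kappa\delta)\le\kappa.\tag{11}$$

For $n=1$ this says $p\le\kappa$.

For item 4, note that $Y$ is nondecreasing in $\theta$. With an independent copy $(\theta',Y')$,

$$\mathbb E|Y-Y'|=2\,\mathbb E[Y\operatorname{sign}(\theta-\theta')]=2s.$$

Thus $0\le s\le1$, and $\mathbb E|Y-\mu|\le2s$ by Jensen's inequality. Since $|(\psi p)'|\le2p^2+\lambda p\le3\lambda p$, integration by parts and (10) give $|s^+-s|\le3\lambda\alpha$. Any $v$ with $|v-\mu|\le s$ equals $\mathbb E[(1+\tau\psi)Y]$ for some $|\tau|\le1$. The weight $1+\tau\psi$ lies in $[0,2]$ and has mean one, so $f(v)\le2\,\mathbb Ef(Y)$.

For item 5, feed $\beta\ell$, so that $|\Delta|\le\beta H$. On a chord, $\partial_j\Delta$ is a difference of two monotone functions with values in $[-r,r]$. It is therefore bounded by $2r$ and has variation at most $4r$. Stieltjes integration by parts gives $\int(\partial_j\Delta)^2\le8r\beta H$ on the chord. By (11) and the choice of $\beta$,

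$$\mathbb E\|Y^+-Y\|^2\le8nr\kappa\beta H\le(\nu/H)^2.$$

By item 2, $0\le\beta\ell(Y)-\Delta\le\beta H\|Y-Y^+\|$, and the right side has mean at most $\beta\nu$. Since $\delta\|\beta\ell\|_\infty\le\beta\nu$, both claims follow. ∎

### B. Proof of Lemma 2

During step 2 of $\mathrm{Build}(k)$, the eigenvalues of $M_k$ stay in $[\varepsilon^2,2]$. Removing agent $i$ multiplies $\det M_k$ by

$$1-\rho_i^k\,a_i^\top M_k^{-1}a_i/m_k\le e^{-K\rho_i^k/m_k}.$$

The removed widths therefore sum to at most $m_kd\ln(2/\varepsilon^2)/K=m_k/4$.

Layer $k$ is fresh whenever layer $k+1$ is built. Hence $m_{k+1}\le m_k/4+m_k/(2K)\le m_k/2$. Since $m_1\le2N$ and every mass is at least $\varepsilon$, there are at most $L$ layers and $\sum_km_k\le4N$.

For a fresh layer, (4) and $\|b_i\|\le1$ give $\|Q_k-I\|\le1/2$. The definition of $M_k$ gives

$$Q_k=\varepsilon^2M_k^{-1}+\frac K{m_k}\sum_{i\in C_k}\rho_ib_ib_i^\top.\tag{12}$$

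Thus $\sum_{i\in C_k}\rho_i(b_i^\top z)^2\le3m_k\|z\|^2/(2K)$. Also $\sum_{i\in C_k}\rho_i\le3m_k/2$, so (8) follows from the Cauchy–Schwarz inequality.

In a balanced state $\|z_k\|\le2\|\bar u_k\|\le m_k/K$, and (6) gives $|\hat x_i-\mu_i|\le\rho_i$. By (12),

$$\sum_{i\in C_k}a_i(\hat x_i-\mu_i)=B_k\bar u_k-\varepsilon^2\sqrt K\,M_k^{-1/2}z_k.$$

The last term has norm at most $\varepsilon m_k$. Summing over $k$ completes (9). ∎

### C. Proof of Lemma 3

Fix a finite initial sequence of operations, and let $\mathcal A$ and $\mathcal M$ refer to it. Write $\mathcal A=\mathcal A_{\rm ser}+\mathcal A_{\rm rec}+\mathcal A_{\rm reb}$ according to the type of operation. Let $\Phi$ be the sum of $\mathbb Eh$ over all forecasters. Initially $\Phi=0$, so $\Phi$ is the total gain.

Let $(y_t)$ be an optimal trajectory. Since $J^\star\le1$, we have $\|y_t\|_1\le1$ and $F_t(y_t)\le1$. Therefore $y_{i,t}$ and $S(y_t)$ always lie in the domains of their forecasters.

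The function $g_t\circ D$ is $G\sqrt{2NKL}$-Lipschitz and is at most one at $S(y_t)$. Each $f_{i,t}$ is $3G$-Lipschitz and is at most one at $y_{i,t}$. Before multiplication by $\beta$, the Reconcile losses are $2$-Lipschitz and bounded by $4N$. Item 5 of Lemma 1 thus applies to all Serve and Reconcile losses.

*Step 1: upper bound on the gain.* During time $t$, consider

$$\Psi=\sum_iw_i(y_{i,t})+w_0(S(y_t)),$$

where $w_i$ is the function stored by agent $i$. Initially, with $y_0=0$, we have $\Psi=0$. Item 1 gives $\Phi\le\Psi$. The following list covers every change of $\Psi$.

- Passing from $y_{t-1}$ to $y_t$ adds at most $(1+\gamma_0)\|y_t-y_{t-1}\|_1$.
- With $\mu$ held fixed in (3), Serve adds at most $\beta F_t(y_t)$, because $D(S(y_t))=Ay_t$.
- With $\mu$ held fixed, Reconcile adds at most zero, because $\chi$ is subadditive.
- With $\mu$ held fixed, $\mathrm{Build}(k)$ moves $S(y_t)$ by at most $2\sum_{i\in P_k}|y_{i,t}-\mu_i|$. Since $w_0$ is $\gamma_0$-Lipschitz, the negative losses fed in Rebuild offset the resulting increase.
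- Updating $\mu$ in (3) after an operation adds at most $\gamma_0\|\mu^+-\mu\|_1$. By item 3, this is at most $\gamma_0\lambda$ times the activity of the operation.

Consequently,

$$\Phi\le2+\gamma_0\lambda\mathcal A\le2+0.001\,\xi\mathcal A.\tag{13}$$

*Step 2: Serve.* These losses are nonnegative, so $h^+\ge h$. For each of the at most $2N$ forecasters, activity exceeds gain by at most $\beta\nu$. The total Serve gain is therefore at least $\mathcal A_{\rm ser}-2N\nu T\ge\mathcal A_{\rm ser}-1$.

*Step 3: Reconcile.* Set

$$Z_0=\mathbb E|q^\top U_k|,\qquad Z_1=\sum_{i\in C_k}|q^\top b_i|\,\mathbb E|Y_i-\mu_i|.$$

The layer is fresh, so item 4 and (8) give $Z_1\le3m_k/\sqrt K$. Equivalently, $2\xi Z_1\le m_k/(4K)$. The linear parts of the local losses have mean zero. By item 5,

$$\text{gain}\ge\beta\big(\|\bar u_k\|+\xi Z_0-\xi Z_1-2N\nu\big)\ge\beta\Big(\frac{m_k}{4K}+\xi(Z_0+Z_1)-2N\nu\Big),$$

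$$\text{activity}\le\beta\big(2(Z_0+Z_1)+4N\nu\big).$$

Since $m_k\ge\varepsilon$ and $4N\nu=\varepsilon/(25K)$,

$$\text{gain}\ge\frac\xi2\,\text{activity}+\frac{\beta\varepsilon}{8K}.\tag{14}$$

*Step 4: Rebuild.* By items 2–4, the activity $\alpha_i$ of agent $i\in P_k$ satisfies

$$\alpha_i\le2\gamma_0\,\mathbb E|Y_i^+-\mu_i|+4\gamma_0\delta\le2\gamma_0(2s_i+7\lambda\alpha_i)+4\gamma_0\delta.$$

Since $14\gamma_0\lambda\le1/2$ and $\delta\le\varepsilon$, we get $\alpha_i\le8\gamma_0\rho_i$. Hence $\mathcal A_{\rm reb}\le8\gamma_0\mathcal M$.

Suppose a Rebuild starts at index $k$, and let $V$ be the left side of (4) just before it. The old mass is less than $2KV$, so the new mass is at most $(2K+1)V\le3KV$. For fixed $k$, these values of $V$ accumulate over disjoint time intervals. By item 4, the total variation of all widths is at most $3\lambda\mathcal A$. Summing over the $L$ indices,

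$$\mathcal M\le9KL\lambda\mathcal A,\qquad\mathcal A_{\rm reb}\le72\gamma_0KL\lambda\mathcal A=0.072\,\xi\mathcal A.\tag{15}$$

The total Rebuild gain is at least $-\mathcal A_{\rm reb}$.

*Step 5: conclusion.* Let $n_{\rm rec}$ be the number of Reconcile operations. Steps 2–4 give

$$\Phi\ge\frac\xi2\mathcal A-2\mathcal A_{\rm reb}-1+n_{\rm rec}\frac{\beta\varepsilon}{8K}.$$

Combining this with (13) and (15),

$$0.355\,\xi\mathcal A+n_{\rm rec}\frac{\beta\varepsilon}{8K}\le3.$$

Thus $\mathcal A\le9/\xi$ and $n_{\rm rec}\le24K/(\beta\varepsilon)$. There are at most $\mathcal M/\varepsilon$ Rebuild operations and at most $T/\beta$ Serve operations. These bounds are polynomial in $NGT$ and hold for every finite initial sequence. The algorithm therefore terminates and satisfies them. ∎

### D. Proof of Lemma 4

*Service cost.* Let $\hat x$ be a candidate recorded at time $t$. Item 4 of Lemma 1, (9) and Jensen's inequality give

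$$f_{i,t}(\hat x_i)\le2\,\mathbb Ef_{i,t}(Y_i)+3G\varepsilon,\qquad g_t(A\hat x)\le\mathbb Eg_t(D(U))+4GN^{3/2}\varepsilon.$$

By item 5, $\beta F_t(\hat x)$ is at most twice the gain of the following Serve, plus $\beta(4N\nu+7GN^2\varepsilon)\le\beta/T$. Summing and using convexity,

$$\sum_tF_t(x_t)\le2\mathcal A+1.\tag{16}$$

*Travel.* The initial state is balanced and has candidate $0$. Compare two consecutive candidates, marking the later one by a prime, and put $e=\hat x-\mu$. Let $k^*$ be the smallest index at which a Rebuild starts between them, with $k^*=\infty$ if there is none.

For $k<k^*$, the quantities $C_k$, $m_k$ and $b_i$ are unchanged. Put $V_k=\sum_{i\in C_k}|\rho_i'-\rho_i|$. From (5),

$$z_k'-z_k=(Q_k')^{-1}\big(\bar u_k'-\bar u_k-(Q_k'-Q_k)z_k\big).$$

By Lemma 2, $\|z_k'-z_k\|\le2(\|\bar u_k'-\bar u_k\|+V_k)$. Then (6), (8) and (9) give

$$\sum_{i\in C_k}|e_i'-e_i|\le V_k+\tfrac32\sqrt K\,\|z_k'-z_k\|\le4\sqrt K\big(V_k+\|\bar u_k'-\bar u_k\|\big).$$

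If $k^*$ is finite, the set $P_{k^*}$ is unchanged, and for its members $|e_i'-e_i|\le\rho_i+\rho_i'$. The sum of these terms is at most twice the new mass of a Rebuild at $k^*$, plus the variation of their widths between the two candidates.

Over the whole run, $\mu$ varies by at most $\lambda\mathcal A$ in $\ell_1$, the widths by at most $3\lambda\mathcal A$ in $\ell_1$, and $\bar u$ by at most $\lambda_0\mathcal A$ in Euclidean norm. The candidate path therefore has $\ell_1$ length at most

$$\lambda\mathcal A+4\sqrt K\big(3\lambda+\sqrt L\,\lambda_0\big)\mathcal A+2\mathcal M.\tag{17}$$

For each $j$, the $j$-th candidates of times $1,\dots,T$ form a subsequence of this path. The trajectory $(x_t)$ is the average of these subsequences, so (17) also bounds its length.

Finally, $K=O(d\Lambda)$, both $L$ and $\lambda$ are $O(\Lambda)$, and $\lambda_0=O(d\Lambda^3K^{3/2})$. Lemma 3 gives $\mathcal A=O(\sqrt K)$. The sum of (16) and (17) is thus $O(K\sqrt L\,\lambda_0)=O(d^{7/2}\Lambda^6)$. ∎

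### E. Proof of Theorem 1

*Weights.* Factor $A=EA'$, where $A'$ has orthonormal rows, and replace $g_t$ by $g_t(E\,\cdot)$. This preserves the costs and does not increase $d$. Each agent obtains its column of $A'$ from the network sum $AA^\top$.

*Local costs and constraints.* Define

$$\tilde f_{i,t}(x)=\min_{v\in X_{i,t}}\{f_{i,t}(v)+(G+2)|x-v|\}.$$

This function is nonnegative, convex and $3G$-Lipschitz on $\mathbb R$, and it is at most $f_{i,t}$ on $X_{i,t}$. The unconstrained instance with these costs therefore has optimum at most $J^\star$.

Given a decision $x_{i,t}$ for that instance, agent $i$ moves to a minimizer $v_{i,t}\in X_{i,t}$. This increases the aggregate cost and the travel together by at most $(G+2)\sum_t\|v_t-x_t\|_1$, an amount already included in $\tilde f$. It thus suffices to treat the unconstrained instance. From now on $F_t$ and $J^\star$ refer to it.

*Scale.* Stay at $0$ until the first time $t$ with $F_t(0)>0$, and set $R_0=F_t(0)/(4G)$. Since $F_t$ is $4G$-Lipschitz for $\|\cdot\|_1$, we have $R_0\le J^\star$.

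For $R=R_0,2R_0,4R_0,\dots$, let copy $R$ run Algorithm 1 from time $1$ on the costs $F_t(Rx)/R$, with its decisions multiplied by $R$. This scaling preserves Lipschitz constants. A copy *fails* when its cost in the original units exceeds $CR$, or when it exceeds the operation bound of Lemma 3. By Lemmas 3 and 4, a copy with $R\ge J^\star$ never fails.

At each time, follow the smallest copy that has not failed up to and including that time. Only copies with $R\le2J^\star$ are used. Travelling from the origin to copy $R$, following it, and returning to the origin costs at most $2CR$. By the triangle inequality, the total cost is at most $\sum_R2CR\le8CJ^\star$. ∎

### F. Proof of Corollary 1

Whenever the span of the rows seen so far grows, take a matrix whose rows form a basis of it. While the span is zero, use any nonzero row. Simulate the algorithm of Theorem 1 with this matrix from time $1$, and follow it until the span grows again.

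Each run is an initial part of a run on an instance of (1) whose later costs are zero and unconstrained. That instance has optimum at most $J^\star$. There are at most $r+1$ runs, and each costs $O(r^{7/2}\Lambda^6)J^\star$, including travel from and back to the origin. ∎

### G. Proof of Theorem 2

Replacing a randomized decision by its mean preserves feasibility and does not increase the expected cost. We may thus assume the algorithm is deterministic.

**(a)** Use the cost $|1-\sum_ix_i|$. Active agents are constrained to $[0,\infty)$ and the others to $\{0\}$. All agents are active at time $1$. After each of the first $\log_2n$ times, split the active agents into equal halves and deactivate the half with the larger sum.

If the current total is $\sigma$, the current service cost and the next move cost at least $|1-\sigma|+\sigma/2\ge1/2$. Placing the last active agent at $1$ from the start costs $1$.

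The remaining parts share one construction, with variables $u\in\mathbb R^n$ and $n$ stages. Let $h_1,\dots,h_n\in\{\pm1\}^n$ be the rows of a Hadamard matrix. At the start of stage $k$, flip the sign of $h_k$ if necessary so that $h_k^\top u\le0$ at the algorithm's position. The point $u^\star=\frac1n\sum_kh_k$ satisfies $h_k^\top u^\star=1$ for all $k$. It has Euclidean norm one, so $\|u^\star\|_1\le\sqrt n$.

**(b)** Stage $k$ is one time step with cost $[1-h_k^\top u]^+$, which has both required forms. Service and travel cost the algorithm at least $1$ per stage. Moving once to $u^\star$ costs at most $\sqrt n$.

**(c)** Robot $i$ has position $(u_i,v_i)$. At time $k$, impose $nv_i\le h_{k,i}u_i$ and use the cost $[1-n\sum_iv_i]^+$. At feasible points this cost is at least $[1-h_k^\top u]^+$, so the algorithm pays at least $n$.

The trajectory $u=u^\star$, $v_i=h_{k,i}u_i^\star/n$ is feasible and has zero service cost. It travels at most $3\sqrt n$.

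**(d)** The agents are $u_1,\dots,u_n$, $v_1,\dots,v_n$, and two more whose positions form the aggregate $(\sigma_1,\sigma_2)$. Write $V_i=n^2v_i$, $V_0=0$, $P=n^4\sigma_1$ and $Q=n^4\sigma_2$. Stage $k$ consists of $n^2$ sweeps of $n$ steps each. Step $i$ of a sweep has cost

$$|u_i-P|+|V_{i-1}-Q|+|V_i-Q-h_{k,i}P|,$$

with the extra term $|V_n-1|$ when $i=n$. Each term involves the aggregate and at most one local decision. The displayed cost is at least $|V_i-V_{i-1}-h_{k,i}u_i|$.

Suppose $u$ travels at most $1/2$ during the stage. Consider a sweep with service cost $c_1$ in which $v$ travels $c_2$, and let $u_i^{(i)}$ be the value of $u_i$ at step $i$. Telescoping gives

$$1\le c_1+n^2c_2+\sum_ih_{k,i}u_i^{(i)}\le n^2(c_1+c_2)+\tfrac12.$$

Each sweep then costs at least $1/(2n^2)$. So every stage costs at least $1/2$, whether or not $u$ travels more than $1/2$.

Offline, take $u=u^\star$ and $V_i=\sum_{j\le i}h_{k,j}u_j^\star$ in stage $k$, with $P=u_i^\star$ and $Q=V_{i-1}$ at step $i$. The service cost is zero, and $|V_i|,|P|,|Q|\le\sqrt n$. The travel is at most $\sqrt n$ for $u$, $2\sqrt n$ for $v$, and $4\sqrt n$ for the last two agents. The ratio is therefore at least $(n/2)/(7\sqrt n)=\sqrt n/14$. ∎
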